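\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}

\title{Sparse Linear Discriminant Analysis without Ellipticity:\\ One Reflection Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust versions of sparse linear discriminant analysis (LDA) usually assume elliptical classes. We show that a single symmetry of that model is enough. Suppose that an unknown oblique reflection exchanges the two classes, and that its mirror is the Bayes boundary and has an $s$-sparse normal. Nothing is assumed about moments, densities, eigenvalues or margins. Let $r_n=s\log(ep/s)/n$, and let $\gamma\ge\sqrt{r_n}$ be the total variation distance between the classes. We construct a sign-based rule that disagrees with the Bayes rule on a fraction $O(\sqrt{r_n}/\gamma)$ of the population. This cannot be improved even for Gaussian classes with identity covariance. For $p\ge n$ its excess risk is $O(r_n^{3/4}/\sqrt\gamma)$, which is the minimax rate of the model. The rule also has optimal dependence on adversarial contamination. It is defined by a combinatorial search. Under two further conditions we give a polynomial-time algorithm with polynomial sample size, and we prove that efficient statistical query algorithms cannot cover the whole model.
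\end{abstract}

\section{Introduction}

When features outnumber observations, Fisher's rule with plug-in estimates can be no better than a coin toss \cite{BL}. Sparsity repairs this. One can threshold the mean difference and the covariance matrix separately \cite{Shao}, or estimate a sparse discriminant direction directly \cite{CL,Mai}. For Gaussian classes with bounded spectrum and fixed separation, Cai and Zhang \cite{CZ} proved that the minimax excess risk is of order $s\log p/n$.

These methods use sample moments, which are unreliable under heavy tails. Zhuang and Feng \cite{ZF} replaced the moments in the program of \cite{CL} by spatial medians and the spatial-sign covariance matrix. Their method, SSLDA, is analyzed for elliptical classes with bounded eigenvalues and conditions on the inverse radius. For fixed separation and $n=o(p\log p)$, their bound on the excess risk is of order $s\sqrt{\log p/n}$. They name ellipticity as the main limitation of the approach. The same assumption underlies the wider high-dimensional theory of spatial signs \cite{Feng}. It rules out skewed or discrete features, and features with different tails.

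Outside this model, fast rates have required other regularity conditions. Copula methods need Gaussian data after marginal transformations \cite{Han}. Minimizing the training error needs no model \cite{GC}, but the worst-case excess risk of sparse linear classification is of order $\sqrt{s\log(ep/s)/n}$ \cite{AG}. Under margin and design conditions the boundary can be estimated at a cube-root rate \cite{MBR}. Smoothness conditions give faster rates, which are still nonparametric \cite{FNZ}.

We ask how much of ellipticity LDA needs. An elliptical law is invariant under every reflection through its center in the Mahalanobis geometry. We keep only one feature of the two-class model: some reflection exchanges the classes, and its mirror is the Bayes boundary. Our contributions are as follows.
\begin{itemize}
\item We prove an inequality with no regularity conditions: any reflection that nearly exchanges the classes, and whose mirror beats random guessing, has nearly the right mirror.
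\item We deduce that the Bayes rule can be recovered at the Gaussian minimax rate, uniformly over the whole model, including $p\gg n$.
\item We determine the minimax excess risk for $p\ge n$. It has exponent $3/4$ (Table~\ref{tab}). The bounds are also sharp in the separation and in the fraction of contaminated data.
\item We give a polynomial-time algorithm based on spatial signs, for sample sizes polynomial in $p$, and a statistical query lower bound that explains its extra signal condition.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Minimax orders for $p\ge n$ and fixed separation, with $r_n=s\log(ep/s)/n$. The last entry is due to \cite{CZ} when $\log(ep/s)\asymp\log p$. The other entries follow from Section~\ref{sec:theory} and Lemma~\ref{lem:vc}.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Assumption & Disagreement with the Bayes rule & Excess risk\\
\midrule
Sparse linear Bayes rule & $1$ & $r_n^{1/2}$\\
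The same, with one reflection & $r_n^{1/2}$ & $r_n^{3/4}$\\
The same, with Gaussian classes & $r_n^{1/2}$ & $r_n$\\
\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed. Our estimator is a minimum distance method in the sense of \cite{DL}. Minimizing empirical asymmetry goes back to Schuster and Narvarte \cite{SN} for a center on the line, and tests of axial symmetry are studied in \cite{HS}. The algorithm starts from a variant of Tyler's scatter matrix \cite{Tyler}, computed by the Lewis weight iteration of \cite{CP}. It uses the familiar fact that equivariant scatter matrices inherit symmetries \cite{ICS}. Rescaling and ellipsoid methods for noisy halfspaces appear in \cite{BFKV,Cohen,DKT}. The computational lower bound uses the hidden direction method of \cite{DKS}.

Section~\ref{sec:method} defines the classifier and Section~\ref{sec:theory} gives its theory. Section~\ref{sec:impl} treats computation, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

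\emph{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The spatial sign is $U(x)=x/\|x\|$, and $\sgn(0)=0$. The coordinate vectors are $e_j$, and $\varphi$ is the standard normal density in any dimension. The set $\V_k$ consists of the vectors in $\R^{p+1}$ with at most $k$ nonzero entries among the first $p$. Throughout, $p\ge2$ and $1\le s\le p$. The constants $c,C>0$ are absolute unless stated otherwise, and may change from line to line.

\section{Robust Classification Method}\label{sec:method}

We observe independent samples of size $n$ from each of two classes in $\R^p$. A new observation $X$ has label $L=1$ or $L=-1$ with equal probabilities. Put $Z=(X',1)'$, so that $v\in\R^{p+1}$ defines the linear rule $\sgn(v'Z)$. Ties are settled by a fair coin. We write $\hat\E$ for the average over the $2n$ labeled observations.

In the elliptical model the class densities are proportional to $g\{(x-\mu_k)'\Lambda^{-1}(x-\mu_k)\}$, $k=1,2$, with $g$ decreasing. Let $\Delta_p=(\mu_1-\mu_2)'\Lambda^{-1}(\mu_1-\mu_2)$, and define $\beta^*,\delta^*\in\R^{p+1}$ by
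\[
\beta^{*\prime}Z=\Delta_p^{-1}(\mu_1-\mu_2)'\Lambda^{-1}\Big(X-\frac{\mu_1+\mu_2}{2}\Big),\qquad
\delta^*=\big((\mu_1-\mu_2)',0\big)'.
\]
Then $\beta^{*\prime}\delta^*=1$, and
\begin{equation}\label{eq:M}
M=I-2\delta^*\beta^{*\prime}
\end{equation}
is an oblique reflection. It fixes Fisher's hyperplane, preserves Mahalanobis distances and exchanges $\mu_1$ with $\mu_2$. Hence it exchanges the classes. We estimate this reflection directly.

In place of the mean difference and the covariance matrix we use
\[
A(v)=\E\{L\sgn(v'Z)\},\qquad d(u,v)=\tfrac12\E|\sgn(u'Z)-\sgn(v'Z)|.
\]
Both exist for every distribution. The rule $v$ has error $\{1-A(v)\}/2$. In the absence of ties, $d(u,v)$ is the probability that the two rules disagree.

A candidate reflection is a pair $\beta\in\V_s$, $\delta\in\R^p\times\{0\}$ with $\beta'\delta=1$. It acts on rules by
\[
S_{\beta,\delta}\,v=2(v'\delta)\beta-v.
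\]
The new rule applies $v$ to the reflected point and reverses the answer. If the reflection exchanges the classes, the two rules have the same error and the same distance from $\beta$. We measure the failure of these identities by
\[
D(\beta,\delta)=\sup_{v\in\V_{2s}}\max\Big\{|A(S_{\beta,\delta}v)-A(v)|,\ |d(S_{\beta,\delta}v,\beta)-d(v,\beta)|\Big\}.
\]
Let $\hat A,\hat d,\hat D$ be the empirical versions. The estimator is
\begin{equation}\label{eq:est}
(\hat\beta,\hat\delta)\in\arg\max\big\{\hat A(\beta)\ \text{ subject to }\ \hat D(\beta,\delta)\le\lambda_n\big\},
\end{equation}
where the maximum is over candidate reflections. If none is feasible, any rule is returned. A new observation is classified by $\sgn(\hat\beta'Z)$.

The direction $\delta$ need not be sparse. This costs nothing, because $S_{\beta,\delta}v\in\V_{3s}$ for every $\delta$.

\section{Theoretical Results}\label{sec:theory}

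Let $R$ be the Bayes error and let $R_n=\{1-A(\hat\beta)\}/2$ be the conditional error of \eqref{eq:est}. Put $m(Z)=\E(L\mid Z)$ and
\[
\gamma=1-2R,\qquad r_n=\frac{s\log(ep/s)}{n},\qquad \bar r_n=\frac{s\log\{e\max(p,n)/s\}}{n}.
\]
Thus $\gamma$ is the total variation distance between the classes, which we take to be positive. For $p\ge n$ we have $\bar r_n=r_n$. We use two conditions.
\begin{itemize}
\item[(C1)] For some candidate reflection $(\beta^*,\delta^*)$, the map \eqref{eq:M} exchanges the classes. That is, $(MZ,-L)$ has the same law as $(Z,L)$.
\item[(C2)] The mirror is a Bayes boundary: $m(Z)\,\beta^{*\prime}Z\ge0$ almost surely.
\end{itemize}
Every elliptical model of Section~\ref{sec:method} with an $s$-sparse discriminant direction satisfies both, whatever $g$ and $\Lambda$ are. So does the location model
\begin{equation}\label{eq:loc}
X=(\theta'W+L+\xi,\ W')',
\end{equation}
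where $\theta$ is $(s-1)$-sparse, $(W,\xi)$ is independent of $L$, and $\xi$ has an even unimodal density given $W$. The law of $W$ is arbitrary, and the shape and scale of $\xi$ may depend on $W$. In general, (C1) and (C2) do not require the classes to be translates of each other.

The first result is deterministic.

\begin{theorem}\label{th:mirror}
Suppose that (C1) and (C2) hold. Every candidate reflection with $A(\beta)>0$ satisfies
\[
d(\beta,\beta^*)\le D(\beta,\delta)/\gamma .
\]
\end{theorem}

The idea is that the composition of two reflections moves a rule steadily in one direction. Each application moves it by about $2d(\beta,\beta^*)$ and changes $A$ by at most $D$. Starting from $\beta^*$, the rule beats random guessing for about $\gamma/D$ steps. No such rule is farther than $1/2$ from $\beta^*$.

In the next two theorems, an adversary who sees the data may replace up to $\varepsilon n$ observations in each sample. The case $\varepsilon=0$ is that of clean data.

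\begin{theorem}\label{th:upper}
Let $\lambda_n=C_0(\sqrt{r_n}+\varepsilon)$ for a large absolute constant $C_0$. Under (C1) and (C2), with probability at least $1-p^{-5}$,
\begin{align}
d(\hat\beta,\beta^*)&\le C\,\frac{\sqrt{r_n}+\varepsilon}{\gamma},\label{eq:up1}\\
R_n-R&\le C\min\Big\{\gamma,\ \frac{\bar r_n^{3/4}}{\sqrt\gamma}+\varepsilon\Big\}.\label{eq:up2}
\end{align}
\end{theorem}

The lower bounds apply to all classifiers $\psi(Z)\in[-1,1]$, linear or not. We write $R(\psi)=\{1-\E L\psi(Z)\}/2$ and $d(\psi,\beta^*)=\frac12\E|\psi(Z)-\sgn(\beta^{*\prime}Z)|$.

\begin{theorem}\label{th:lower}
Let $s\ge2$ and $\sqrt{r_n}+\varepsilon\le\gamma_0\le1/4$, and let $\hat\psi$ be any estimated classifier. For each inequality below there is a pair of classes of the stated kind, with $\gamma\ge\gamma_0$, for which it holds with probability at least $1/4$.
\begin{itemize}
\item[(a)] Under (C1) and (C2), with a suitable adversary,
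\[
d(\hat\psi,\beta^*)\ge c\,\frac{\sqrt{r_n}+\varepsilon}{\gamma_0},\qquad
R(\hat\psi)-R\ge c\Big(\frac{r_n^{3/4}}{\sqrt{\gamma_0}}+\varepsilon\Big).
\]
\item[(b)] For Gaussian classes with identity covariance and $\beta^*\in\V_s$, $d(\hat\psi,\beta^*)\ge c\sqrt{r_n}/\gamma_0$.
\item[(c)] In the location model \eqref{eq:loc} with Gaussian $W$, $R(\hat\psi)-R\ge c\,r_n^{3/4}$.
\item[(d)] If (C2) holds with $\beta^*\in\V_s$, and (C1) is replaced by the condition that $X\mapsto-X$ exchanges the classes, then $d(\hat\psi,\beta^*)\ge c$ and $R(\hat\psi)-R\ge c\sqrt{r_n}$.
\end{itemize}
Parts (b)--(d) use clean data.
\end{theorem}

By (a), the bound \eqref{eq:up1} is minimax. The bound \eqref{eq:up2} is minimax for $p\ge n$, and within a logarithmic factor otherwise. By (b), knowing that the classes are Gaussian does not improve the rate at which the Bayes rule is recovered. By (d), a linear Bayes rule and symmetry about a point do not replace the reflection.

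The exponent $3/4$ comes from small jumps of $m$ across the mirror. In the usual smooth models, the same estimator has the Gaussian excess risk.

\begin{corollary}\label{cor}
Let $\varepsilon=0$. Let the classes be the laws of $\mu_k+\sigma\Lambda^{1/2}G$, where $G\sim N(0,I_p)$ and $\sigma>0$ is independent of $G$, and suppose that $\beta^*\in\V_s$. With probability at least $1-p^{-5}$ we have $R_n-R\le Cr_n$, where $C$ depends only on $\Delta_p$ and the law of $\sigma$.
\end{corollary}

This covers the normal, $t_2$, normal mixture and multivariate Cauchy families considered in \cite{ZF}. It needs no condition on the spectrum of $\Lambda$ and no upper bound on $n$.

\section{Implementation}\label{sec:impl}

\subsection{A Polynomial-Time Algorithm}

For general feature distributions, reaching the Bayes error is hard for statistical query algorithms, even if the Bayes rule is linear and $|m|$ is bounded below \cite{DK,NT}. Polynomial-time algorithms under Tsybakov's margin condition are known for well-behaved feature distributions, such as isotropic log-concave ones \cite{DKKTZ}. We show that the reflection can replace such shape assumptions. In this section $s=p$ and $\varepsilon=0$, and we add two conditions.
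\begin{itemize}
\item[(C3)] For a known $b\ge1$ and all unit vectors $u$, $\E|u'Z|^{1/b}\le2$ and $\E|u'Z|^{-1/b}\le2$.
\item[(C4)] For a known $\tau>0$, $\P\{|m(Z)|\le\tau\}\le1/\{24(p+1)^2\}$.
\end{itemize}
The number $b$ plays the role of bit length. If $\P(|u'Z|\notin[1/x,x])\le Kx^{-\alpha}$ for all $x\ge1$ and all unit $u$, then (C3) holds with $b=\max\{1,2\alpha^{-1}\log_2(1+K)\}$. So any power tail is allowed, and scales enter only through their logarithms. The margin condition $\P(|m|\le t)\le Kt^\alpha$ gives (C4) with $1/\tau$ polynomial in $p$.

For a large absolute constant $C_1$, put
\[
q=\frac1{2b},\qquad \kappa=\frac{C_1bp^2}{\tau\sqrt n},\qquad \rho=p\kappa.
\]

\emph{Step 1.} Starting from the identity matrix, apply the map
\[
\hat\Phi(\Sigma)=(p+1)\,\hat\E\{(Z'\Sigma^{-1}Z)^{q/2-1}ZZ'\}
\]
$\lceil4b\log n\rceil$ times. Factor the result as $\hat\Sigma=\Gamma\Gamma'$, and put
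\[
\hat V=\Gamma^{-1}Z,\qquad \hat\nu=U\big(\hat\E\{L\|\hat V\|^qU(\hat V)\}\big).
\]
Write $\hat V=(t,w)\in\R\times\R^p$ in an orthonormal basis whose first vector is $\hat\nu$. For $\theta\in\R^p$ let $T_\theta=t-\theta'w$.

Step 1 finds the mirror up to a small angle. This is not yet enough, since most of the population may lie inside that angle. Step 2 refines the mirror using spatial signs in a changing geometry.

\emph{Step 2.} Maintain an ellipsoid $\{\theta+Bx:\|x\|\le1\}$, starting from $\theta=0$ and $B=\kappa I_p$. Repeat the following at most $C_1bp^2\log n$ times.
\begin{itemize}
\item[(i)] If $\|B'e_j\|>2p\kappa$ for some $j$, choose $u=\pm e_j$ with $u'\theta\ge0$, put $g=U(B'u)$, and go to (iii).
\item[(ii)] Put $\omega=B'w$, $N=\|(\rho T_\theta,\omega)\|$ and $H(x)=-\hat\E\{\sgn(T_{\theta+Bx})\,\omega/N\}$. If $\|H(x)\|>56p\rho$ at one of the $2p$ points $x=\pm e_j/(4p)$, put $g=U(H(x))$. Otherwise stop.
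\item[(iii)] Replace the ellipsoid by the smallest one containing $\{\theta+Bx:\|x\|\le1,\ g'x\le1/(2p)\}$.
\end{itemize}
The output $\tilde\beta$ is defined by $\tilde\beta'Z=T_\theta$. Update (iii) is the shallow cut of the ellipsoid method. It has a closed form and multiplies the volume by at most $e^{-c/p}$ \cite[Section 3.3]{GLS}.

\begin{theorem}\label{th:alg}
Suppose that (C1)--(C4) hold and $n\ge C_2b^2p^{12}/\tau^2$ for a large absolute constant $C_2$. The algorithm uses $O(nbp^4\log n)$ arithmetic operations and real powers. With probability at least $0.9$,
\[
R(\tilde\beta)-R\le d(\tilde\beta,\beta^*)\le\frac{Cbp^6}{\tau\sqrt n}.
\]
\end{theorem}

\subsection{A Computational Lower Bound}

A statistical query algorithm with tolerance $t$ sees the distribution only by choosing functions $|\phi|\le1$ and receiving numbers within $t$ of $\E\phi(Z,L)$. For such algorithms, (C4) cannot be replaced by a lower bound on $\gamma$.

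\begin{theorem}\label{th:sq}
For every integer $K\ge1$ there is $\gamma_K>0$ such that the following holds for all large $p$. Consider any algorithm making at most $p^K$ queries with tolerance $p^{-K}$. There are a location model with identity covariance and valid answers to the queries such that:
\begin{itemize}
\item[(a)] (C1)--(C3) hold, with $b=O_K(\log p)$ and $\gamma\ge\gamma_K$;
\item[(b)] with probability at least $0.9$, the output has error at least $1/2-p^{-K}$.
\end{itemize}
\end{theorem}

By Theorem~\ref{th:upper}, $O_K(p)$ observations suffice to learn these same models to any fixed accuracy.

\section{Discussion and Limitation}\label{sec:disc}

For recovering the Bayes rule, one reflection gives the same rate as the full Gaussian model. For the excess risk, it raises the exponent from $1/2$ to exactly $3/4$.

The main limitation is computational. Problem \eqref{eq:est} is a combinatorial search, and the sample size in Theorem~\ref{th:alg} is far from practical. We do not give an efficient algorithm for $p\gg n$, and we report no numerical experiments. Theorem~\ref{th:sq} indicates that an efficient algorithm needs assumptions beyond (C1) and (C2). The tuning parameter uses upper bounds on $s$ and $\varepsilon$, though not on $\gamma$. Finally, we treat equal class weights and additive excess risk, and our bounds do not capture the gain available when $R\to0$.

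\newpage
\appendix
\noindent{\Large Supplementary Material}

\section{Lemmas}

\begin{lemma}\label{lem:id}
Suppose that (C1) and (C2) hold, and let $S^*=S_{\beta^*,\delta^*}$. Then $A(S^*v)=A(v)$ and $d(S^*v,\beta^*)=d(v,\beta^*)$ for all $v$. If $A(v)>0$, then $v'\delta^*>0$. Moreover $A(\beta^*)=\E|m|=\gamma$, and every classifier satisfies
\begin{equation}\label{eq:excess}
R(\psi)-R=\tfrac12\E\big\{|m(Z)|\,|\psi(Z)-\sgn(\beta^{*\prime}Z)|\big\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $(S^*v)'Z=-v'MZ$ and $S^*\beta^*=\beta^*$, so (C1) gives the two invariances. Consequently
\[
2A(v)=\E\big[m(Z)\{\sgn(v'Z)+\sgn((S^*v)'Z)\}\big].
\]
The expression in braces is either zero or has the sign of $v'Z+(S^*v)'Z=2(v'\delta^*)\beta^{*\prime}Z$. If $v'\delta^*\le0$, then (C2) makes the integrand nonpositive.

By (C1), $m(MZ)=-m(Z)$ almost surely, so $m=0$ almost surely on the mirror. Hence $m=|m|\sgn(\beta^{*\prime}Z)$, which gives the remaining claims.
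\end{proof}

\begin{lemma}\label{lem:vc}
For any two classes, the following holds with probability at least $1-p^{-5}$. For all $u,v\in\V_{3s}$ and every function $\phi$ of $(L,\sgn u'Z,\sgn v'Z)$ with $|\phi|\le1$,
\[
|\hat\E\phi-\E\phi|\le C\min\big\{\sqrt{r_n},\ \sqrt{\bar r_n\E|\phi|}+\bar r_n\big\}+2\varepsilon .
\]
\end{lemma}

\begin{proof}
Contamination changes $\hat\E\phi$ by at most $2\varepsilon$, so consider clean data. We may assume $n\ge s$. Within each class, $\phi$ is a combination, with coefficients in $[-1,1]$, of the indicators of the nine sets $\{\sgn u'Z=i,\ \sgn v'Z=j\}$.

Count the supports and apply Sauer's lemma on each. On $N\ge s$ points, sets of this form have at most $(ep/s)^{Cs}(eN/s)^{Cs}$ traces. Their VC dimension is therefore at most $Cnr_n$, and the logarithm of their shatter coefficient at $2n$ points is at most $Cn\bar r_n$.

Apply the uniform and the relative VC inequalities \cite[Theorems 3.2, 3.4 and 5.1]{BBL} to each class. With probability $1-Ce^{-x}$, every such set, of probability $\pi$, has empirical error at most
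\[
C\min\Big\{\sqrt{r_n+x/n},\ \sqrt{\pi(\bar r_n+x/n)}+\bar r_n+x/n\Big\}.
\]
Take $x=C'nr_n$, note that $nr_n\ge\log(ep)$, and sum over the sets.
\end{proof}

\begin{lemma}\label{lem:fano}
Let $s\ge2$. There is a set $\mathcal W$ of at least two $(s-1)$-sparse unit vectors in $\R^p$, orthogonal to $e_1$ and at mutual distances at least $c$, with the following property. Let $Q_0$ and $Q_w$, $w\in\mathcal W$, be laws of the data with $\mathrm{KL}(Q_w\|Q_0)\le cnr_n$. Let $\ell_w$ be losses with $\ell_w(\psi)+\ell_{\tilde w}(\psi)\ge2x$ for all $\psi$ and all $w\ne\tilde w$. Then every estimator has $Q_w\{\ell_w(\hat\psi)\ge x\}\ge1/4$ for some $w$.
\end{lemma}

\begin{proof}
The Varshamov--Gilbert bounds \cite[Lemmas 4.7 and 4.10]{Massart} give such a set with $\log|\mathcal W|\ge c'nr_n$. At most one index has loss below $x$, so an estimator defines a test of $w$. For small $c$ this test errs with probability at least $1/4$ for some $w$. This follows from Fano's inequality if $|\mathcal W|\ge4$, and from Pinsker's inequality otherwise.
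\end{proof}

\begin{lemma}\label{lem:step1}
Under the assumptions of Theorem~\ref{th:alg}, the following holds with probability at least $0.95$. There are $\theta^*,a\in\R^p$ of norm at most $\kappa/2$ such that $T=T_{\theta^*}$ is a positive multiple of $\beta^{*\prime}Z$, and $M$ acts by
\[
(T,w)\mapsto(-T,\ w-2Ta).
\]
In addition, every observation satisfies $|T|>n^{-Cb}\|w\|$.
\end{lemma}

\begin{proof}
\emph{The population fixed point.} Put $k=p+1$, and let $\Phi$ be the population version of $\hat\Phi$. By (C3), $Z$ lies in any given hyperplane through the origin with probability zero. So $\Phi$, and almost surely $\hat\Phi$, map positive definite matrices to positive definite matrices. Both maps preserve the matrix order and are homogeneous of degree $1-q/2$. They are therefore contractions with factor $1-q/2$ in the complete metric
\[
\dist(\Sigma_1,\Sigma_2)=\min\{x\ge0:e^{-x}\Sigma_1\preceq\Sigma_2\preceq e^x\Sigma_1\}.
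\]
Let $\Sigma$ be the unique fixed point of $\Phi$, and put $V=\Sigma^{-1/2}Z$. Then
\begin{equation}\label{eq:iso}
\E\{\|V\|^qU(V)U(V)'\}=I/k,\qquad \E\|V\|^q=1.
\end{equation}
By (C1), $M\Sigma M'$ is also a fixed point, so it equals $\Sigma$. Hence $\Sigma^{-1/2}M\Sigma^{1/2}$ is an orthogonal reflection. After a positive rescaling of $\beta^*$ and the inverse rescaling of $\delta^*$, we have $\Sigma^{1/2}\beta^*=\Sigma^{-1/2}\delta^*=\nu$, a unit vector.

\emph{Moments.} Let $G\sim N(0,I_k)$. Then $\|x\|^r=\E|G'x|^r/c_r$, where $c_r=\E|G_1|^r\ge3/4$ for $0\le r\le1$. By (C3) and Jensen's inequality, $\E|u'Z|^{\pm q}\in[2^{-1/2},2^{1/2}]$ for unit $u$. For any matrix $J$, concavity gives $\E\|J'G\|^q\ge c_q\|J\|_F^q$ and $\E\|J'G\|^{2q}\le\|J\|_F^{2q}$. Therefore
\[
\E\|JZ\|^q\ge2^{-1/2}\|J\|_F^q,\qquad \E\|JZ\|^{2q}\le3\|J\|_F^{2q}.
\]
Taking $J=\Sigma^{-1/2}$ gives $\|\Sigma^{-1/2}\|_F^q\le\sqrt2$ and $\E\|V\|^{2q}\le6$. For unit $u$, \eqref{eq:iso} gives
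\[
1/k\le\E|u'V|^q\le\sqrt2\,\|\Sigma^{-1/2}u\|^q .
\]
It follows that $\dist(I,\Sigma)\le Cb\log k$ and $\E|\nu'V|^{-q}\le2k$.

\emph{Signal.} By (C1), $\E\{L\|V\|^qU(V)\}=\mu\nu$ for a scalar $\mu$. By (C2), \eqref{eq:iso}, the Cauchy--Schwarz inequality and (C4),
\[
\mu=\E\{|m|\,\|V\|^q|\nu'U(V)|\}\ge\tau\Big\{\frac1k-\sqrt{6\P(|m|\le\tau)}\Big\}\ge\frac{\tau}{2k}.
\]

\emph{Sampling error.} By the inequalities of Chebyshev and Markov, the following hold together with probability at least $0.95$:
\begin{gather*}
\dist(\hat\Phi(\Sigma),\Sigma)\le Ck/\sqrt n,\qquad
\|\hat\E\{L\|V\|^qU(V)\}-\mu\nu\|\le C/\sqrt n,\\
\hat\E\|V\|^q\le C,\qquad \hat\E|\nu'V|^{-q}\le Ck .
\end{gather*}
The contraction property then gives
\[
\dist(\hat\Sigma,\Sigma)\le n^{-1}\dist(I,\Sigma)+(2/q)\dist(\hat\Phi(\Sigma),\Sigma)\le\zeta:=Cbk/\sqrt n .
\]
By polar decomposition, $\hat V=OPV$ with $O$ orthogonal, $P$ symmetric and $\|P-I\|\le C\zeta$. Replacing $V$ by $PV$ changes $\|V\|^qU(V)$ by at most $C\zeta\|V\|^q$. Hence $\|\hat\nu-O\nu\|\le C\zeta/\mu$.

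In the coordinates $\hat V$, the reflection has normal $OP^{-1}\nu$ and direction $OP\nu$. Both are within $Cbp^2/(\tau\sqrt n)$ of $\hat\nu$. Write them as $(n_1,n_w)$ and $(d_1,d_w)$ in the basis of Step 1. Then $\theta^*=-n_w/n_1$ and $a=n_1d_w$ have the stated properties when $C_1$, and then $C_2$, are large. Finally, every observation has $|T|/\|\hat V\|\ge c|\nu'V|/\|V\|\ge c(Cn^2k)^{-1/q}>n^{-Cb}$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{th:mirror}}

\begin{proof}
Write $S=S_{\beta,\delta}$, $D=D(\beta,\delta)$ and $\alpha=d(\beta,\beta^*)$. Since $\alpha\le1$, we may assume $D<\gamma$. By Lemma~\ref{lem:id}, $\beta'\delta^*>0$. Put $u=\beta/(\beta'\delta^*)-\beta^*$, so that $u'\delta^*=0$. If $u=0$ then $\alpha=0$, so assume $u\neq0$.

The plane $\Pi$ spanned by $\beta^*$ and $\beta$ lies in $\V_{2s}$ and is invariant under both $S$ and $S^*$. By Lemma~\ref{lem:id}, every $v\in\Pi$ with $A(v)>0$ is a positive multiple of
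\[
\beta_t=\beta^*+tu
\]
for some $t\in\R$. The vector $\beta$ corresponds to $t=1$, and $S^*\beta_t=\beta_{-t}$.

For each $Z$, the function $t\mapsto\sgn(\beta_t'Z)$ is monotone. Hence $F(t)=\sgn(t)\,d(\beta_t,\beta^*)$ satisfies
\[
d(\beta_t,\beta_{t'})=F(t')-F(t)\qquad(t\le t').
\]
We have $F(1)=\alpha$, and $F$ is odd by Lemma~\ref{lem:id}. For $t\ge0$ it follows that $2F(t)=d(\beta_{-t},\beta_t)\le1$.

Define $v_0=\beta^*$ and $v_{j+1}=SS^*v_j$. The map $S^*$ preserves $A$, and on $\Pi$ the map $S$ changes $A$ by at most $D$. So $A(v_j)\ge\gamma-jD$. Fix an integer $k\ge1$ with $kD<\gamma$. For $j\le k$, the vector $v_j$ is then a positive multiple of some $\beta_{t_j}$, with $t_0=0$.

Suppose that $j<k$ and $t_j\ge0$. The vector $S^*v_j$ corresponds to $-t_j<1$. Since $Sv+v$ is always a multiple of $\beta$, the map $S$ exchanges the two sides of the line $\R\beta$ in $\Pi$. Therefore $t_{j+1}>1$, and
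\[
F(t_{j+1})-\alpha=d(SS^*v_j,\beta)\ge d(S^*v_j,\beta)-D=\alpha+F(t_j)-D .
\]
By induction,
\[
k(2\alpha-D)\le F(t_k)\le1/2 .
\]
If $D=0$, let $k\to\infty$. Otherwise take $k=\lceil\gamma/D\rceil-1\ge\gamma/(2D)$. This gives $2\alpha\le D+D/\gamma\le2D/\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper} and Corollary \ref{cor}}

\begin{proof}[Proof of the theorem]
Work on the event of Lemma~\ref{lem:vc}. For large $C_0$, both $|\hat A-A|$ and $|\hat d-d|$ are at most $\lambda_n/2$ on $\V_{3s}$. So $|\hat D-D|\le\lambda_n$ for every candidate reflection. By Lemma~\ref{lem:id}, $D(\beta^*,\delta^*)=0$, so the true reflection is feasible. Hence
\[
D(\hat\beta,\hat\delta)\le2\lambda_n,\qquad A(\hat\beta)\ge\gamma-\lambda_n .
\]
If $\gamma>\lambda_n$, Theorem~\ref{th:mirror} gives $d(\hat\beta,\beta^*)\le2\lambda_n/\gamma$. If $\gamma\le\lambda_n$, this bound is trivial. This proves \eqref{eq:up1}.

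By \eqref{eq:excess}, $R_n-R\le\gamma$. This proves \eqref{eq:up2} when $\gamma\le\sqrt{\bar r_n}$. Otherwise let $\phi=\frac12L\{\sgn(\beta^{*\prime}Z)-\sgn(\hat\beta'Z)\}$. Then $\E\phi=R_n-R$, $\E|\phi|=d(\hat\beta,\beta^*)$ and $\hat\E\phi\le0$. Lemma~\ref{lem:vc} and \eqref{eq:up1} give
\[
R_n-R\le C\Big(\frac{\bar r_n^{3/4}}{\sqrt\gamma}+\sqrt{\frac{\varepsilon\bar r_n}{\gamma}}+\bar r_n+\varepsilon\Big).
\]
To finish, use $\sqrt{\varepsilon\bar r_n/\gamma}\le\varepsilon+\bar r_n/\gamma$ and $\bar r_n\le\bar r_n/\gamma\le\bar r_n^{3/4}/\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of the corollary]
Here constants depend on $\Delta_p$ and the law of $\sigma$, which also determine $\gamma$. By \eqref{eq:up1} it suffices to prove $R(v)-R\le Cd(v,\beta^*)^2$ for all $v$.

If $v'\delta^*\le0$, then $A(v)\le0$, so $d(v,\beta^*)\ge\gamma/2$ and the claim holds. Otherwise an affine change of coordinates gives $X=Lt_0e_1+\sigma G$, with $t_0=\sqrt{\Delta_p}/2$, and turns the rule into $\sgn(X_1-a_1X_2-a_0)$. Its error is
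\[
\frac12\sum_{\pm}\P\Big\{\sigma G_1>\frac{t_0\pm a_0}{\sqrt{1+a_1^2}}\Big\}.
\]
The distribution function of $\sigma G_1$ is smooth away from zero. So this error is smooth near $a_0=a_1=0$, where it is minimal. Thus $R(v)-R\le C\min(1,a_0^2+a_1^2)$. The density of $(X_1,X_2)$ is bounded below on $[-1,1]^2$, so
\[
d(v,\beta^*)\ge c\int_{-1}^1\min(1,|a_1x+a_0|)\,dx\ge c\min(1,|a_0|+|a_1|).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\begin{proof}
Take $\mathcal W$ from Lemma~\ref{lem:fano}. For $0<h\le\pi/4$ put $\beta_w=e_1\cos h+w\sin h$. These vectors are $s$-sparse, and their mutual angles are at least $ch$. Under $N(0,I_p)$, two rules through the origin disagree with probability equal to their angle divided by $\pi$.

(a) For $0<a\le\gamma_0$ let
\[
g(t)=\sgn(t)\{a+2\gamma_0\min(|t|,1)\},
\]
and take the class densities $\varphi(x)\{1\pm g(\beta_w'x)\}$. Conditions (C1) and (C2) hold with the orthogonal reflection in $\beta_w^\perp$. The pooled law is $N(0,I_p)$, and $a\le|m|\le3/4$ almost surely. Also $\gamma\ge2\gamma_0\E\min(|G_1|,1)\ge\gamma_0$. By \eqref{eq:excess}, the excess risk of any classifier is at least $a$ times its disagreement with the Bayes rule.

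Let $Q_0$ be the same model with direction $e_1$. Bounding relative entropy by $\chi^2$ divergence gives
\[
\mathrm{KL}(Q_w\|Q_0)\le8n\,\E\{g(\beta_w'G)-g(G_1)\}^2\le Cn(a^2h+\gamma_0^2h^2).
\]
Choose $h=c\sqrt{r_n}/\gamma_0$ and $a=\gamma_0\sqrt h$. Lemma~\ref{lem:fano} gives disagreement at least $ch$, and so excess risk at least $cah\ge cr_n^{3/4}/\sqrt{\gamma_0}$.

For the terms in $\varepsilon$, take $a=\gamma_0$ and $h=c\varepsilon/\gamma_0$, and compare the directions $e_1$ and $\beta_w$. Corresponding class laws are within total variation $C\gamma_0h\le\varepsilon/10$. Couple the observations optimally. By Markov's inequality, with probability at least $0.8$ each sample differs from its counterpart in at most $\varepsilon n$ places. The adversary can then turn one data set into the other. So under one of the two models, with probability at least $0.4$, the disagreement is at least $h/(2\pi)$ and the excess risk is at least $\gamma_0h/(2\pi)$. For each loss, take the larger of the two lower bounds.

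(b) Take the classes $N(\pm t_0\beta_w,I_p)$, with $t_0\asymp\gamma_0$ chosen so that $\gamma=\gamma_0$. The pooled density is at least $e^{-t_0^2/2}\varphi$, so the disagreements for two different indices sum to at least $ch$. The relative entropy to the model with direction $e_1$ is at most $nt_0^2h^2$. Take $h=c\sqrt{r_n}/\gamma_0$ in Lemma~\ref{lem:fano}.

(c) Regard $w$ as a vector in $\R^{p-1}$. In \eqref{eq:loc} take $\theta=hw$, $W\sim N(0,I_{p-1})$, and an independent $\xi$ with density
\[
f(t)\propto\varphi(t)\big(1+a\mathbf 1\{|t|\le1\}\big),\qquad a=\sqrt h .
\]
Then $\gamma=\P(|\xi|<1)>1/2$. For a shift $z$,
\[
\mathrm{KL}\{f(\cdot-z)\|f\}=\frac{z^2}{2}+\log(1+a)\int_0^{|z|}\{f(1-t)-f(1+t)\}\,dt\le C(z^2+a^2|z|).
\]
Averaging over $z=hw'W$ shows that the relative entropy to the model $\theta=0$ is at most $Cnh^2$.

Where $0<|X_1-hw'W|\le1$, the two class densities differ by at least $ca\varphi(W)$. For $w\ne\tilde w$, put $z=h(w-\tilde w)'W$, and consider the region between the two mirrors on which $|z|\le1$. The two Bayes rules are opposite there. By \eqref{eq:excess}, the two excess risks of any classifier sum to at least
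\[
ca\,\E\big(|z|\mathbf 1\{|z|\le1\}\big)\ge ch^{3/2}.
\]
Take $h=c\sqrt{r_n}$ in Lemma~\ref{lem:fano}.

(d) Take $h=\pi/4$ and $a=c\sqrt{r_n}$. Let the class $L=\pm1$ be the equal mixture of a point mass at $\pm e_1$ and the density $\varphi(x)\{1\pm a\sgn(\beta_w'x)\}$. The Bayes rule is $\sgn(\beta_w'X)$, we have $\gamma\ge1/2$, and $X\mapsto-X$ exchanges the classes. The pooled law does not depend on $w$. Different Bayes rules disagree with probability at least $c$, and $|m|\ge a$ almost surely. The relative entropy to the model $a=0$ is at most $na^2$. Lemma~\ref{lem:fano} gives both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{th:alg}}

\begin{proof}
Work on the events of Lemma~\ref{lem:step1} and of Lemma~\ref{lem:vc} with $s=p$. Their intersection has probability at least $0.9$. The sample size condition gives $\rho\le1$. Population expectations below hold all data-dependent matrices fixed.

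\emph{The score at the truth.} Suppose that the ellipsoid contains $\theta^*=\theta+Bx^*$ and that the algorithm reaches (ii). We claim that
\begin{equation}\label{eq:score}
\|H(x^*)\|\le7\rho .
\end{equation}
Since (i) did not apply, $\|B\|_F\le2p^{3/2}\kappa$, and so $\|B'a\|\le\rho^2$. The vector $\omega_0=\omega-TB'a$ is invariant under $M$, while $T$ changes sign. With $V_0=(\rho T,\omega_0)$, condition (C1) therefore gives
\[
\E\{\sgn(T)\,\omega_0/\|V_0\|\}=0.
\]
Because $T_\theta=T+x^{*\prime}\omega$ and $\|x^*\|\le1$,
\[
\|(\rho T_\theta,\omega)-V_0\|\le\rho\|\omega\|+\rho^2|T|\le3\rho\|V_0\|.
\]
The inequality $\|U(x)-U(y)\|\le2\|x-y\|/\|y\|$ now yields $\|\E\{\sgn(T)\omega/N\}\|\le6\rho$.

To pass to the sample, use the identity $U(x)=\sqrt{\pi/2}\,\E_G\{G\sgn(G'x)\}$. Since $\sqrt{\pi/2}\,\E|u'G|=1$ for unit $u$, it gives, for all invertible matrices $J$ at once,
\[
\big\|(\hat\E-\E)\{\sgn(T)U(JZ)\}\big\|\le\sup_v\big|(\hat\E-\E)\{\sgn(T)\sgn(v'Z)\}\big|\le C\sqrt{p/n}\le\rho .
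\]
The vector $\omega/N$ consists of $p$ coordinates of such a spatial sign. This proves \eqref{eq:score}.

\emph{Validity of the cuts.} Let $\mathcal B$ be the ball with center $\theta^*$ and radius $\min(\kappa/2,n^{-Cb})$. By Lemma~\ref{lem:step1}, every $\theta^\circ\in\mathcal B$ has norm at most $\kappa$ and gives the same signs on the sample as $\theta^*$. The initial ellipsoid contains $\mathcal B$. Suppose that the current one does, and write $\theta^\circ=\theta+Bx^\circ$.

In case (i), $u'Bx^\circ=u'\theta^\circ-u'\theta\le\kappa$, so $g'x^\circ\le1/(2p)$. For case (ii), note that
\begin{equation}\label{eq:mono}
(x-x^\circ)'\{H(x)-H(x^\circ)\}
=\hat\E\,\frac{(\sgn T_{\theta^\circ}-\sgn T_{\theta+Bx})(T_{\theta^\circ}-T_{\theta+Bx})}{N},
\end{equation}
and that every summand is nonnegative. Also $H(x^\circ)=H(x^*)$. By \eqref{eq:score}, $H(x)'(x^\circ-x)\le14\rho$ at each test point $x$. At the selected one,
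\[
g'x^\circ\le\|x\|+\frac{14\rho}{56p\rho}=\frac1{2p}.
\]
So every ellipsoid contains $\mathcal B$. Each cut multiplies the volume by at most $e^{-c/p}$. Hence the algorithm stops in (ii) after at most $Cbp^2\log n$ cuts, which is within its limit for large $C_1$.

\emph{Accuracy.} At termination, take $x^\circ=x^*$ in \eqref{eq:mono}. At each of the $2p$ test points, the left side is at most $2(56p+7)\rho\le126p\rho$.

Consider an observation with $\sgn T_\theta\ne\sgn T$, say $T>0\ge T_\theta$. Then $|T_\theta|\le|T_\theta-T|\le\|\omega\|$, so $N\le2\|\omega\|$. For each $j$, one of the points $x=\pm e_j/(4p)$ has $T_{\theta+Bx}\le-|\omega_j|/(4p)$. Its summand in \eqref{eq:mono} is at least $|\omega_j|/(4pN)$. Summed over the test points, this observation contributes at least $1/(8p)$. The case $T<0$ is symmetric. Consequently
\[
\hat d(\tilde\beta,\beta^*)\le8p\cdot2p\cdot126p\rho\le\frac{Cbp^6}{\tau\sqrt n}.
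\]
Lemma~\ref{lem:vc} transfers this bound to $d$, and \eqref{eq:excess} bounds the excess risk by $d$. Each iteration of either step costs $O(np^2)$ operations.
\end{proof}

\subsection{Proof of Theorem \ref{th:sq}}

\begin{proof}
Constants may depend on $K$. Put $k=12K$ and $\sigma=p^{-2K}$, and let $u_\sigma$ be the uniform density on $[-\sigma,\sigma]$. Fix smooth even functions, supported in $\{1\le|t|\le2\}$, that are biorthogonal to $1,t^2,\dots,t^k$. A combination $\chi$ of these, with coefficients in $[0,1]$, has the same moments of orders $0,\dots,k$ as $u_\sigma$. For a small $\gamma_K>0$ independent of $p$,
\[
f=\varphi+\gamma_K(u_\sigma-\chi)
\]
is an even unimodal density whose first $k$ moments are those of $N(0,1)$.

For a unit vector $v\in\R^p$, let
\[
X=(\sigma L+\xi)v+(I-vv')G,
\]
where $\xi\sim f$, $G\sim N(0,I_p)$ and $L$ are independent. This is a location model with identity covariance. It satisfies (C1) and (C2), and $\gamma=\P(|\xi|<\sigma)\ge\gamma_K$.

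To check (C3), note that unit projections of $X$ have bounded second moments and densities at most $C/\sigma$. Let $(u_1,u_0)$ be a unit vector and $x\le1/4$. Then $\P(|u_1'X+u_0|\le x)\le C\sqrt x/\sigma$. This follows from the density bound if $\|u_1\|\ge\sqrt x$, and from Chebyshev's inequality otherwise. So (C3) holds with $b=O(\log p)$.

In either class, the density of $X$ relative to $N(0,I_p)$ is $1+\ell_v$, where $\ell_v(x)=\sum_{j\ge1}c_jh_j(v'x)$ and the $h_j$ are the orthonormal Hermite polynomials. Direct integration gives $\sum_jc_j^2\le C/\sigma$. Moment matching gives $|c_j|=\sigma^j/\sqrt{j!}$ for $j\le k$. In the Gaussian inner product,
\[
|\langle\ell_v,\ell_{\tilde v}\rangle|=\Big|\sum_jc_j^2(v'\tilde v)^j\Big|\le C\sigma^2+C\sigma^{-1}|v'\tilde v|^{k}.
\]
Let $v,\tilde v$ be independent and uniform on the sphere, so that $\E(v'\tilde v)^{2k}\le Cp^{-k}$. For $|\phi|\le1$, the Cauchy--Schwarz inequality gives
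\[
\E_v\langle\phi,\ell_v\rangle^2=\langle\phi\otimes\phi,\ \E_v\,\ell_v\otimes\ell_v\rangle
\le\big(\E\langle\ell_v,\ell_{\tilde v}\rangle^2\big)^{1/2}\le Cp^{-4K}.
\]

Call the law with $X\sim N(0,I_p)$ independent of $L$ the null. Apply the last bound to both classes. A fixed query is then within $p^{-K}$ of its null value, except for a set of $v$ of probability $Cp^{-2K}$.

Let the oracle return the null value whenever that is a valid answer. Fix the internal randomness of the algorithm, and consider its run on null answers. This run determines at most $p^K$ queries and an output $\psi$. The error of $\psi$ is one more query, with null value $1/2$. By a union bound, for all but a fraction $Cp^{-K}$ of the $v$, every null answer is valid and $R(\psi)\ge1/2-p^{-K}$. Averaging over the internal randomness gives the required $v$.
\end{proof}

\end{document}
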